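\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\WF}{\mathrm{WF}_{\!A}}
\newcommand{\rmax}{r^{\max}}
\newcommand{\zmax}{z^{\max}}
\DeclareMathOperator{\supp}{supp}

\title{\bf Observability of non-resonant crystallization processes\\
with unknown crystal shapes and unknown growth rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the Particle Size Distributions (PSDs) of several polymorphs from their common Chord Length Distribution (CLD), when neither their shapes nor their kinetics are known. Each polymorph has an arbitrary scale-invariant chord kernel. Sizes are bounded, growth rates are analytic and nonzero up to a change of time, relative growth rates have a nonzero derivative in the size, and no two polymorphs grow in proportion. Our main result is that, within this class, the CLD on any time interval determines the number of polymorphs present, their PSDs, their kernels and their growth rates, provided that no PSD is analytic just below its largest size. For power-law growth with unknown exponents, only exact power profiles have to be excluded. For separable growth with a known common size dependence, no such condition is needed. If short chords are not recorded, the PSDs are determined above the cutoff up to one factor per polymorph. When the growth rates are known and analytic, and the relative rates have disjoint ranges, we also give a globally convergent Back and Forth Nudging (BFN) observer that uses no kernel.
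\end{abstract}

\section{Introduction}

The quality of the solid produced in a batch crystallizer depends on its Particle Size Distribution (PSD), and when several polymorphs coexist one needs the PSD of each. In situ probes such as the Focused Beam Reflectance Measurement return instead a single Chord Length Distribution (CLD), to which all polymorphs contribute. To pass from the CLD to the PSDs one uses a kernel, that is, the law of the chord recorded on a crystal of given size. This kernel is hard to obtain. It is computed from an idealized geometry, possibly with a fitted aspect ratio \cite{Agimelen}, or from an optical model \cite{Kail}, or it is learned from offline size measurements \cite{Irizarry}. Failing that, kinetic models are fitted to the CLD without inversion \cite{Togkalidou,AlMahayni}. The uniqueness theorems that we know take the shape as given \cite{BS1,BS2,Jagt}. This is natural, since one CLD is a multiplicative convolution of the kernel and the PSD, and in general a convolution does not determine its factors.

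Brivadis and Sacchelli showed that the evolution of the CLD can separate two known shapes. They treated spheres and elongated spheroids with size-independent growth in \cite{BS1}. In \cite{BS2}, which is our starting point, they proved approximate observability for two spheroidal shapes under three assumptions:
\textit{(i)} the eccentricities are known;
\textit{(ii)} the growth rates are known and of the form $g_if(t)r^{-m}$;
\textit{(iii)} the nucleation sizes satisfy a geometric condition.

We show that the evolution of the CLD determines the model as well as the state. There are three differences with \cite{BS2}:
\textit{(a)} the number of polymorphs is arbitrary and unknown;
\textit{(b)} the kernels are unknown, and are arbitrary apart from scale invariance;
\textit{(c)} the growth rates are unknown, and need not have separate variables.
We assume bounded sizes, analytic growth laws with a nondegenerate size dependence, and that no two polymorphs grow in proportion. When the size dependence of growth is unknown, we also need a condition on the PSDs near their largest size. The result is Theorem~\ref{th:main}. Proportional growth, which \cite{BS2} allows, is a true obstruction when the kernels are unknown. For a known power law, Theorem~\ref{th:res} describes exactly what remains observable in that case. Section~\ref{sec:obs} gives a kernel-free observer for known growth rates whose relative rates have disjoint ranges.

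The proof views the CLD as a sum of Radon transforms of the products kernel $\otimes$ PSD. Replacing two unknown factors by their tensor product is standard in blind deconvolution, where recovery results use finite-dimensional subspace constraints \cite{Ahmed,Ling}. Identifiability with an unknown kernel is obtained under a different structural assumption in \cite{Gassiat}. The link between observability of a transported density and tomography appears in \cite{Zeng}. The use of analytic wave front sets for support theorems is due to Boman and Quinto \cite{BQ}, and we rely on the general form given by Mazzucchelli, Salo and Tzou \cite{MST}. In those two works the curves of integration are known. Here there are several families of curves, and all are unknown.

\section{Evolution model and CLD}

Fix a duration $T>0$, a maximal size $\rmax$ and a cutoff $L\in[0,\rmax)$. The reactor contains $N\geq1$ polymorphs. Since shapes are not specified, we define the size $r$ of a crystal as the supremum of the lengths of the chords that the probe can record on it.

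The PSD of polymorph $i$ at time $t\in[0,T]$ is a finite nonnegative measure $\psi_i(t)$ on $(0,\rmax]$. With $G_i(t,r)$ the growth rate, it obeys the population balance
\begin{equation}\label{eq:pbe}
\partial_t\psi_i+\partial_r(G_i\psi_i)=0\qquad\text{for } r>L.
\end{equation}
This means that for $\chi\in C_c^\infty(L,\infty)$ the function $t\mapsto\int\chi\,\dd\psi_i(t)$ is $C^1$, with derivative $\int G_i\chi'\,\dd\psi_i(t)$. We impose no boundary condition at $L$ and no equation below $L$. Crystals may thus nucleate or disappear there in an arbitrary and unknown way. We make three assumptions.

\begin{itemize}
\item[(H1)] Every polymorph is present: $R_i(t):=\max\supp\psi_i(t)>L$ for all $t$.
\item[(H2)] $G_i(t,r)=\dot\tau_i(t)H_i(\tau_i(t),r)$. The clock $\tau_i\in C^1([0,T])$ is not constant on any interval and takes values in an open interval $J_i$. The function $H_i$ is real analytic on $J_i\times(L,\infty)$, and neither $H_i$ nor $\partial_r(H_i/r)$ has a zero.
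\item[(H3)] A chord recorded on a crystal of polymorph $i$ and size $r$ has length $\omega r$, where the law $\kappa_i$ of $\omega$ depends neither on $r$ nor on $t$. The kernel $\kappa_i$ is any probability measure on $(0,1]$ with $1\in\supp\kappa_i$.
\end{itemize}

The CLD is the measure $q(t)$ given by
\begin{equation}\label{eq:cld}
\int\chi(\ell)\,q(t,\dd\ell)=\sum_{i=1}^N\iint\chi(\omega r)\,\kappa_i(\dd\omega)\,\psi_i(t,\dd r).
\end{equation}
As in \cite{BS1,BS2}, the constant ratio between the number of chords and the number of crystals is absorbed in $\psi_i$.

We call \emph{process} a family $P=(\kappa_i,G_i,\psi_i)_{1\leq i\leq N}$ satisfying \eqref{eq:pbe} and (H1)--(H3). A \emph{characteristic} of polymorph $i$ is a solution of $\dot\rho=G_i(t,\rho)$. By the method of characteristics, $\psi_i$ is carried by the flow of this equation as long as sizes stay above $L$. In particular $R_i$ is a characteristic.

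\begin{remark}
Assumption (H2) covers analytic rates without separate variables, with $\tau_i(t)=t$. It also covers $G_i=f_i(t)r^{-m_i}$ for real $m_i\neq-1$, where $f_i$ is continuous, may change sign, and does not vanish on an interval. Assumption (H3) allows faceted or nonconvex crystals, preferred orientations, and a random shape within each polymorph, as long as these features are independent of size and time.
\end{remark}

\begin{remark}
The spheroid kernels of \cite{BS2} satisfy (H3), the size being the largest diameter, and one may take for $L$ the largest nucleation size. The balance is written there as $\partial_t\psi_i+G_i\partial_r\psi_i=0$, with $G_i$ proportional to $r^{-m}$ and $m\geq0$. Then $r^m\psi_i$ solves \eqref{eq:pbe}, and $\ell^mq$ is given by \eqref{eq:cld} with $r^m\psi_i$ and $\omega^m\kappa_i$. After normalizing the kernels, that model is of the present form.
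\end{remark}

Our estimation problem is: given only $q(t)$ on $(L,\infty)$ for $t\in[0,T]$, find $N$ and all the $\kappa_i$, $G_i$ and $\psi_i$.

\section{Observability analysis}

The problem is nonlinear, so we compare two processes $P$ and $\tilde P$. Objects attached to $\tilde P$ carry a tilde.

\begin{definition}
Two processes are \emph{indistinguishable} if $q(t)=\tilde q(t)$ on $(L,\infty)$ for all $t\in[0,T]$. A process is \emph{non-resonant} if, for $i\neq j$, no characteristics $\rho_i$ and $\rho_j$ of polymorphs $i$ and $j$, with values in $(L,\rmax]$, have a constant ratio on an open time interval.
\end{definition}

\begin{theorem}\label{th:main}
Let $P$ and $\tilde P$ be indistinguishable non-resonant processes. Assume one of the following.
\begin{itemize}
\item[\rm(A)] \emph{(General growth rates.)} No $\psi_i(t)$ has a real analytic density, possibly zero, on an interval $(R_i(t)-\varepsilon,R_i(t))$.
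\item[\rm(B)] \emph{(Power laws with unknown exponents.)} $G_i=f_i(t)r^{-m_i}$ and $\tilde G_j=\tilde f_j(t)r^{-\tilde m_j}$ for all $i,j$, and no $\psi_i(t)$ satisfies
\begin{equation}\label{eq:exc}
\psi_i(t)([r,\infty))=C\,\big|R_i(t)^{m_i+1}-r^{m_i+1}\big|^{\beta}
\end{equation}
on an interval $(R_i(t)-\varepsilon,R_i(t))$ with constants $C>0$, $\beta\geq0$.
\item[\rm(C)] \emph{(Known size dependence.)} $G_i=f_i(t)h(r)$ and $\tilde G_j=\tilde f_j(t)h(r)$ for all $i,j$, with the same $h$.
\end{itemize}
Then $N=\tilde N$. For every $t\in[0,T]$, the polymorphs of $\tilde P$ can be numbered so that, for some $\gamma_i>0$,
\begin{equation}\label{eq:concl}
\tilde G_i(t,\cdot)=G_i(t,\cdot)\ \text{ and }\ \tilde\psi_i(t)=\gamma_i\psi_i(t)\ \text{ on }(L,\infty),
\qquad \kappa_i=\gamma_i\tilde\kappa_i\ \text{ on }(L/R_i(t),1].
\end{equation}
Moreover:
\begin{enumerate}
\item If neither process has crystals of size at most $L$, and the CLDs agree on $(0,\infty)$ at all times, one can take $\gamma_i=1$ and $\tilde\kappa_i=\kappa_i$. This is always the case when $L=0$.
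\item If the $\kappa_i$ are pairwise non-proportional on $(L/\min_{j,t}R_j(t),1]$, the numbering and the $\gamma_i$ do not depend on $t$.
\end{enumerate}
\end{theorem}

In particular, if $L=0$ and the kernels are distinct, $\tilde P$ is $P$ up to relabeling. The conditions on the PSDs in (A) and (B) concern $P$ only, and they hold at all times if they hold at one. Condition (A) holds for nowhere analytic densities, which may be $C^\infty$. The condition in (B) holds for truncated normal distributions.

\begin{remark}
Non-resonance is automatic if $N=1$, or if $N=2$ and one polymorph grows while the other dissolves. It also follows from a difference of solubilities. Let $G_i=k_i(C(t)-C_i)r^{-m}$, with $k_i>0$, distinct constants $C_i$, and a continuous concentration $C(t)$ that is not constant on any interval. If $\rho_i=\lambda\rho_j$ on an interval, then $k_i(C-C_i)=\lambda^{m+1}k_j(C-C_j)$ there, which forces $C_i=C_j$.
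\end{remark}

The proof has four steps. We write the CLD as a sum of Radon transforms, and describe the support and the singularities of each. We then identify the growth rate of a single polymorph from its longest chords. Finally we match the polymorphs of $P$ with those of $\tilde P$.

\medskip
\noindent\textbf{Step 1:} From the CLD to Radon transforms.

From now on we use logarithmic variables,
\[
z=\log r,\quad y=\log\ell,\quad c=\log\omega,\quad a=\log L\geq-\infty,\quad \zmax=\log\rmax,\quad \zeta_i=\log R_i,
\]
and keep the same letters for the measures. Then $q(t)=\sum_i\kappa_i*\psi_i(t)$, $\max\supp\kappa_i=0$, and $\psi_i$ is carried by the field $g_i(t,z)=e^{-z}G_i(t,e^z)$ on $z>a$.

Consider one polymorph and drop its index. Fix $b\in(a,\zmax)$ and a time $t_0\in(0,T)$ with $\dot\tau(t_0)\neq0$. Near $t_0$ we may use $\tau$, or any analytic reparametrization of $\tau$, as the time variable. We call this an \emph{analytic time}. In such a time $g$ is analytic, $g\neq0$ and $\partial_zg\neq0$.

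Choose $b'\in(a,b)$ and a bounded open interval $D\supset[b',\zmax]$ with closure in $(a,\infty)$. Let $Z(t,x)$ be the flow of $g$ with $Z(t_0,x)=x$. For a small open interval $I\ni t_0$, it is analytic on $I\times D$ and
\begin{equation}\label{eq:bolker}
Z_x>0,\qquad Z_{tx}=\partial_zg(t,Z)\,Z_x\neq0.
\end{equation}
For a compactly supported signed measure $u$ on $\R\times D$, let $\Rad u(t)$ be its image under $(c,x)\mapsto c+Z(t,x)$. We regard $\Rad u$ as a distribution in $(t,y)\in I\times\R$. For a function $u$,
\[
\Rad u(t,y)=\int_D u(y-Z(t,x),x)\,\dd x .
\]
Let $\phi$ be the restriction of $\psi(t_0)$ to $[b',\zmax]$, and $\kappa^\circ$ the restriction of $\kappa$ to $[b-\zmax,0]$. A chord $y>b$ can only come from $z>b$ and $c>b-\zmax$. Hence, for $I$ small enough,
\begin{equation}\label{eq:rep}
\kappa*\psi(t)=\Rad(\kappa^\circ\otimes\phi)(t)\quad\text{on }(b,\infty),\qquad t\in I.
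\end{equation}

We use four known facts. Here $\WF$ is the analytic wave front set.

\begin{itemize}
\item[(F1)] With $t$ ranging over $I$ and $\sigma$ over $\R\setminus\{0\}$,
\[
\WF(\Rad u)=\big\{\big(t,c+Z;\,\sigma(-Z_t,1)\big):\ \big(c,x;\,\sigma(1,Z_x)\big)\in\WF(u)\big\},
\]
where $Z$ and its derivatives are taken at $(t,x)$. The inclusion $\subset$ follows from \cite[Theorem 8.5.5]{Hormander}. The inclusion $\supset$ is \cite[Theorem 1.2]{MST}, which holds for analytic double fibration transforms satisfying the Bolker condition. For integration over the level curves of $\Phi=c+Z(t,x)$, these hypotheses are \cite[(1.2)--(1.4)]{MST}: the vectors $\nabla_{c,x}\Phi$ and $\partial_t\nabla_{c,x}\Phi$ are independent, and $(c,x)\mapsto(\Phi,\partial_t\Phi)$ is injective for each $t$. Both follow from \eqref{eq:bolker}.
\item[(F2)] If a real analytic function $\Phi$ attains its maximum over $\supp u$ at a point $w$ with $\dd\Phi(w)\neq0$, then $(w,\pm\dd\Phi(w))\in\WF(u)$ \cite[Theorem 8.5.6]{Hormander}.
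\item[(F3)] For a compactly supported $u$ on $\R^n$, set
\[
\T u(w,\xi,\lambda)=\int e^{-i\lambda\xi\cdot w'-\lambda|w'-w|^2/2}\,u(\dd w').
\]
For $\xi_0\neq0$, one has $(w_0,\xi_0)\notin\WF(u)$ if and only if $\T u=O(e^{-\delta\lambda})$ as $\lambda\to+\infty$ for some $\delta>0$, uniformly for $(w,\xi)$ near $(w_0,\xi_0)$ \cite{Sjostrand}, \cite[Section 9.6]{Hormander}.
\item[(F4)] If $\mu,\nu$ are nonzero finite signed measures on $\R$ with supports bounded above, then $\max\supp(\mu*\nu)=\max\supp\mu+\max\supp\nu$. This is Titchmarsh's theorem \cite[Theorem 4.3.3]{Hormander}, applied after truncation.
\end{itemize}

\medskip
\noindent\textbf{Step 2:} Edges and singularities.

We say that a continuous function $e$ on $I$ is the \emph{edge} of a measure on $I\times\R$ if the support of the measure lies in $\{y\leq e(t)\}$ and contains the graph of $e$. This notion is invariant under $C^1$ changes of time. We need the edges of differences of CLDs, in which the longest chords may cancel.

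\begin{lemma}\label{lem:edge}
Let $u\neq0$ be a sum of $n$ tensor products of compactly supported signed measures on $\R$ and $D$. Then $\Rad u$ has the edge
\[
e(t)=\max_{(c,x)\in\supp u}\big(c+Z(t,x)\big).
\]
Every subinterval of $I$ contains an interval on which $e(t)=c+Z(t,x)$ for a fixed $(c,x)\in\supp u$.
\end{lemma}

\begin{proof}
Clearly $\Rad u$ vanishes for $y>e(t)$. If $(c,x)$ achieves the maximum at time $t$, then $(c,x;(1,Z_x))\in\WF(u)$ by (F2). By (F1), $\Rad u$ is not analytic near $(t,e(t))$, so this point is in its support.

The function $c+Z(t,x)$ is strictly increasing in $c$ and in $x$. The maximum is thus achieved at a maximal point of $\supp u$ for the coordinatewise order. We claim that there are at most $n$ such points. Otherwise, take maximal points $(c_k,x_k)$ with $c_0<\dots<c_n$ and $x_0>\dots>x_n$. By maximality, $(c_l,x_k)\notin\supp u$ for $l>k$. Since $(c_k,x_k)\in\supp u$, there are test functions $v_k$ and $w_k$, supported as close to $c_k$ and $x_k$ as we wish, with $u(v_k\otimes w_k)\neq0$. The matrix $(u(v_l\otimes w_k))_{0\leq k,l\leq n}$ is then triangular and invertible. But its rank is at most $n$, a contradiction.

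So $e$ is the maximum of finitely many continuous functions $c_k+Z(t,x_k)$, which gives the last assertion.
\end{proof}

Return to the polymorph of Step 1, in an analytic time. Let $S(t)$ be the set of points of $(b,\infty)$ near which $\psi(t)$ has no analytic density. For $y>b$, let
\[
V(t,y)=\{v\in\R:\ (t,y;(-v,1))\in\WF(\kappa*\psi)\}
\]
be the set of speeds of the singularities of the CLD at $(t,y)$. The next lemma shows that no kernel can hide a singularity of the PSD. Its proof follows the idea of Kashiwara's watermelon theorem, see \cite{Sjostrand}.

\begin{lemma}\label{lem:speed}
Let $t\in I$ and $y>b$.
\begin{itemize}
\item[\rm(i)] Every $v\in V(t,y)$ equals $g(t,z)$ for some $z\in S(t)$ with $z\geq y$.
\item[\rm(ii)] If $y\in S(t)$, then $g(t,y)\in V(t,y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u=\kappa^\circ\otimes\phi$, so that $\T u=\T\kappa^\circ\cdot\T\phi$ and $|\T\kappa^\circ|\leq1$. For $Z(t,x)>b$, the measure $\phi$ is analytic near $x$ if and only if $Z(t,x)\notin S(t)$.

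(i) By \eqref{eq:rep} and (F1), there is a point $(c,x;(1,Z_x))\in\WF(u)$ with $y=c+z$ and $v=g(t,z)$, where $z=Z(t,x)$. Since $c\leq0$, we have $z\geq y$. If $\phi$ were analytic near $x$, then $\T\phi$ would be exponentially small near $(x,Z_x)$. So would be $\T u$ near the above point, contradicting (F3). Hence $z\in S(t)$.

(ii) Write $y=Z(t,x)$ and suppose that $g(t,y)\notin V(t,y)$. By (F1), $(0,x;(1,Z_x))\notin\WF(u)$. So there are $\delta>0$ and a compact interval $\Sigma$ around $1$ such that
\begin{equation}\label{eq:prod}
\max_{\sigma\in\Sigma}|\T\kappa^\circ(0,\sigma,\lambda)|\cdot|\T\phi(x',\xi,\lambda)|=O(e^{-\delta\lambda})
\end{equation}
uniformly for $(x',\xi)$ near $(x,Z_x)$. Consider the entire function
\[
B_\lambda(s)=\int e^{\lambda(sc-c^2/2)}\,\kappa^\circ(\dd c).
\]
It satisfies $B_\lambda(-i\sigma)=\T\kappa^\circ(0,\sigma,\lambda)$, and $|B_\lambda|\leq1$ for $\operatorname{Re}s\geq0$. Let $\vartheta>0$ be the harmonic measure of $-i\Sigma$ in this half-plane, seen from $s=1$. The two-constants theorem gives
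\[
B_\lambda(1)\leq\max_{\sigma\in\Sigma}|B_\lambda(-i\sigma)|^{\vartheta}.
\]
On the other hand $B_\lambda(1)\geq\kappa^\circ([-\varepsilon,0])\,e^{-\lambda(\varepsilon+\varepsilon^2/2)}$, and $\kappa^\circ([-\varepsilon,0])>0$ for every $\varepsilon>0$. The first factor in \eqref{eq:prod} is therefore at least $e^{-o(\lambda)}$. So $\T\phi=O(e^{-\delta\lambda/2})$ near $(x,Z_x)$, and $(x,Z_x)\notin\WF(\phi)$. As $\phi$ is real, the same holds for $(x,-Z_x)$. Hence $\phi$ is analytic near $x$, and $y\notin S(t)$.
\end{proof}

\medskip
\noindent\textbf{Step 3:} Identification of one growth rate.

\begin{proposition}\label{prop:match}
Assume {\rm(A)}, {\rm(B)} or {\rm(C)}. Consider a polymorph of $P$, a polymorph of $\tilde P$, and an open interval $I$ on which their clocks have nonzero derivatives. Suppose that for some $\varepsilon>0$ and all $t\in I$,
\begin{equation}\label{eq:near}
\zeta(t)=\tilde\zeta(t)>a+\varepsilon,\qquad
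\kappa*\psi(t)=\tilde\kappa*\tilde\psi(t)\quad\text{on }(\zeta(t)-\varepsilon,\infty).
\end{equation}
Then $g=\tilde g$ on $I\times(a,\infty)$.
\end{proposition}

\begin{proof}
\emph{Case} (C). The function $\zeta$ is a characteristic of both fields, so $g(t,\zeta)=\tilde g(t,\zeta)$. This gives $f=\tilde f$.

For the other two cases, note that by (H2) $\zeta$ is an analytic function of $\tau$ with nonzero derivative, and also of $\tilde\tau$. So $\zeta$ is an analytic time for both polymorphs. We use it, that is, we assume $\zeta(t)=t$.

\smallskip
\emph{Case} (A). Fix $t$, and take $t_0=t$ and $b=t-\varepsilon/2$ in Step 1. By \eqref{eq:near}, $V(t,y)=\tilde V(t,y)$ for $y>b$. Let $y\in S(t)$. Lemma~\ref{lem:speed}(ii) gives $g(t,y)\in\tilde V(t,y)$. By part (i) for $\tilde P$,
\[
g(t,y)=\tilde g(t,\tilde z)\quad\text{for some }\tilde z\in\tilde S(t),\ \tilde z\geq y.
\]
The same argument with the processes exchanged gives $\tilde g(t,\tilde z)=g(t,z)$ for some $z\geq\tilde z$. Since $g(t,\cdot)$ is injective, $z=y$. Therefore $\tilde z=y$ and $g(t,y)=\tilde g(t,y)$.

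The analytic functions $g(t,\cdot)$ and $\tilde g(t,\cdot)$ thus agree on $S(t)$. By (A), this set accumulates at $\zeta(t)$, so they agree on $(a,\infty)$.

\smallskip
\emph{Case} (B). Here $g=e^{-p(z-t)}$ and $\tilde g=e^{-\tilde p(z-t)}$, with $p=m+1\neq0$ and $\tilde p=\tilde m+1$. Suppose that $d=|p-\tilde p|>0$.

Differentiate \eqref{eq:near} in time using \eqref{eq:pbe}, and integrate in $y$ from $+\infty$. This gives
\begin{equation}\label{eq:flux}
\kappa*(g\psi(t))=\tilde\kappa*(\tilde g\tilde\psi(t))\quad\text{on }(t-\varepsilon,\infty).
\end{equation}
Let $\nu_t$ be the translate of $\psi(t)$ by $-t$, restricted to $(-\varepsilon,0]$. Set
\[
A(s)=\int_{(-\varepsilon,0]}e^{sc}\,\kappa(\dd c),\qquad F_t(s)=\int e^{sw}\,\nu_t(\dd w),
\]
and define $\tilde A$, $\tilde F_t$ likewise. The four measures are nonnegative and have $0$ in their supports. So their transforms are bounded, and at least $e^{-o(s)}$, as $s\to+\infty$. Write $\approx$ when a ratio is $1+O(e^{-\varepsilon s/2})$. By \eqref{eq:near} and \eqref{eq:flux},
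\[
A(s)F_t(s)\approx\tilde A(s)\tilde F_t(s),\qquad A(s)F_t(s-p)\approx\tilde A(s)\tilde F_t(s-\tilde p),
\]
because in each case the difference is the transform of a finite measure on $[-2\varepsilon,-\varepsilon]$. Divide the second relation by the first one taken at $s-\tilde p$:
\[
\frac{F_t(s-p)}{F_t(s-\tilde p)}\approx\frac{\tilde A(s)\,A(s-\tilde p)}{A(s)\,\tilde A(s-\tilde p)}.
\]
The right-hand side does not depend on $t$. Hence, for $t,t_0\in I$, the ratio $\varrho=F_t/F_{t_0}$ satisfies $\varrho(s+d)\approx\varrho(s)$. It follows that $\varrho(nd)=\Gamma+O(e^{-\varepsilon nd/2})$ for some $\Gamma=\Gamma(t)>0$, and so
\[
\int e^{ndw}\,(\nu_t-\Gamma\nu_{t_0})(\dd w)=O(e^{-\varepsilon nd/2}),\qquad n\to\infty.
\]
A signed measure on $[0,1]$ with moments $O(\delta^n)$ is supported in $[0,\delta]$, because its Cauchy transform extends holomorphically outside the disc of radius $\delta$. Applying this in the variable $e^{dw}$ gives
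\[
\nu_t=\Gamma(t)\,\nu_{t_0}\quad\text{on }(-\varepsilon/2,0].
\]

The quantity $|R(t)^p-r^p|$ is constant along characteristics. For small $\xi>0$ and $t$ near $t_0$, the mass $M(\xi)>0$ of the crystals for which it is at most $\xi$ is therefore independent of $t$. Since $\nu_t([w,0])=M(e^{pt}|1-e^{pw}|)$, we get
\[
M(e^{p(t-t_0)}\xi)=\Gamma(t)M(\xi)
\]
for all $t$ near $t_0$ and all $\xi$ in a fixed interval $(0,\xi_0)$. Thus, on a half-line, every small increment of the monotone function $v\mapsto\log M(e^v)$ is independent of $v$. This function is then affine, and $M(\xi)=C\xi^\beta$ with $\beta\geq0$. That is \eqref{eq:exc}, which is excluded. Hence $p=\tilde p$.
\end{proof}

\medskip
\noindent\textbf{Step 4:} Proof of Theorem~\ref{th:main}.

\begin{proof}
Fix $b>a$ smaller than all values of the $\zeta_i$ and $\tilde\zeta_j$ on $[0,T]$. Start from any open interval $I\subset(0,T)$, and shrink it so that all clocks have nonzero derivatives.

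Call $(i,j)$ a \emph{matched pair} if $\zeta_i=\tilde\zeta_j$ and $g_i=\tilde g_j$ for $t\in I$. By non-resonance, a polymorph belongs to at most one matched pair. A matched pair remains matched when $I$ shrinks. We may therefore assume that no subinterval of $I$ has more matched pairs than $I$.

Shrink $I$ again so that \eqref{eq:rep} holds for all polymorphs with the same $t_0$. On $I\times(b,\infty)$, write $q-\tilde q$ as a sum of \emph{blocks}. A matched pair has a common flow and gives the block
\[
\Rad_i(\kappa_i^\circ\otimes\phi_i-\tilde\kappa_j^\circ\otimes\tilde\phi_j).
\]
Each unmatched polymorph gives a block by itself, with edge $\zeta_i$ or $\tilde\zeta_j$. Discard the matched pairs whose two tensors are equal. By Lemma~\ref{lem:edge} and continuity, after finitely many further shrinkings:
\begin{itemize}
\item the edge of each block is a constant plus a characteristic of its field;
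\item two edges are either identical or nowhere equal;
\item each edge is either above $b$ everywhere or at most $b$ everywhere.
\end{itemize}
Discard also the blocks with edge at most $b$. They vanish on $I\times(b,\infty)$, and they all come from matched pairs.

Suppose that some block remains, and let $e$ be the highest edge. The blocks add up to zero on $I\times(b,\infty)$, so at least two have the edge $e$. Two blocks with the same edge have characteristics that differ by a constant, that is, sizes with a constant ratio. By non-resonance they cannot both contain a polymorph of $P$, and they cannot both contain a polymorph of $\tilde P$. So exactly two blocks have the edge $e$: an unmatched polymorph of $P$ and an unmatched polymorph of $\tilde P$. All other edges are strictly lower, so these two polymorphs satisfy \eqref{eq:near} on a subinterval. By Proposition~\ref{prop:match} they are matched there. This contradicts the choice of $I$.

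Thus no block remains. All polymorphs are matched, so $N=\tilde N$ and the matching is a permutation $\pi$. By the formula for the edge in Lemma~\ref{lem:edge}, for $t\in I$ and all $i$,
\begin{equation}\label{eq:tensor}
g_i(t,\cdot)=\tilde g_{\pi(i)}(t,\cdot),\qquad
\kappa_i\otimes\psi_i(t)=\tilde\kappa_{\pi(i)}\otimes\tilde\psi_{\pi(i)}(t)\quad\text{on }\{c+z>b\}.
\end{equation}

Let $E_\pi^b$ be the set of times at which \eqref{eq:tensor} holds. It is closed, since the fields are continuous and the PSDs are weakly continuous on $(a,\infty)$. We have shown that $\bigcup_\pi E_\pi^b$ is dense, so it is $[0,T]$. These sets decrease as $b$ decreases to $a$, and there are finitely many permutations. Hence the closed sets $E_\pi=\bigcap_bE_\pi^b$ also cover $[0,T]$.

Let $t\in E_\pi$, and renumber $\tilde P$ so that $\pi$ is the identity. For small $\varepsilon>0$, restrict \eqref{eq:tensor} to $(-\varepsilon,0]\times(b+\varepsilon,\infty)$. This gives $\tilde\psi_i(t)=\gamma_i\psi_i(t)$ on $(b+\varepsilon,\infty)$, with
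\begin{equation}\label{eq:gamma}
\gamma_i=\kappa_i((-\varepsilon,0])\big/\tilde\kappa_i((-\varepsilon,0]).
\end{equation}
By (H1) this ratio is the same for all small $\varepsilon$, so $\gamma_i$ depends only on $i$ and $\pi$. Next restrict \eqref{eq:tensor} to $(b-\zeta_i(t)+\varepsilon,0]\times(\zeta_i(t)-\varepsilon,\zeta_i(t)]$. This gives $\kappa_i=\gamma_i\tilde\kappa_i$ on the first interval. Letting $\varepsilon\to0$ and $b\to a$ proves \eqref{eq:concl}.

For assertion 1, note that the sets $E_\pi$ with nonempty interior still cover $[0,T]$, their union being closed and dense. On an interval contained in such a set, after renumbering,
\[
\sum_i(\kappa_i-\gamma_i\tilde\kappa_i)*\psi_i(t)=0\quad\text{on }\R.
\]
If $\kappa_i\neq\gamma_i\tilde\kappa_i$, the support of the $i$th term has maximum $c_i+\zeta_i(t)$ for a constant $c_i$, by (F4). By non-resonance these maxima are pairwise distinct at some time, and the largest cannot be cancelled. So $\kappa_i=\gamma_i\tilde\kappa_i$ for all $i$. Comparing masses gives $\gamma_i=1$.

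For assertion 2, suppose that $E_\pi$ and $E_{\pi'}$ are nonempty and that $\pi(i)=\pi'(j)$. By \eqref{eq:concl}, $\kappa_i$ and $\kappa_j$ are proportional on the stated interval, so $i=j$. Hence only one $E_\pi$ is nonempty, and \eqref{eq:gamma} fixes the $\gamma_i$.
\end{proof}

\begin{remark}\label{rem:sharp}
The following examples, written in the original variables with $L=0$, show why the assumptions are there.
\begin{enumerate}
\item \emph{The condition on $H/r$ cannot be dropped.} If $N=1$ and $G=r$, then $q$ itself solves \eqref{eq:pbe}. The kernel $\delta_1$ and the PSD $q$ produce the same CLD as $\kappa$ and $\psi$.
\item \emph{Non-resonance cannot be dropped.} Let $\psi$ and $\psi'$ solve \eqref{eq:pbe} with $G=1$, and let $\kappa_1\neq\kappa_2$. The polymorphs $(\kappa_1,\psi)$, $(\kappa_2,\psi+\psi')$ give the same CLD as $(\frac12(\kappa_1+\kappa_2),2\psi)$, $(\kappa_2,\psi')$.
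\item \emph{A condition on the PSDs is needed in} (A) \emph{and} (B). Let $R=1+t$. Take spheres, for which $\kappa([\omega,1])=\sqrt{1-\omega^2}$, with $G=1$ and $\psi(t)([r,\infty))=R-r$ for $r\leq R$. Take also $\tilde\kappa$ uniform, $\tilde G=R/r$ and $\tilde\psi(t)([r,\infty))=\sqrt{R^2-r^2}$. Both CLDs equal $R$ times the law of $R\omega\tilde\omega$, where $\omega$ and $\tilde\omega$ are independent with laws $\kappa$ and $\tilde\kappa$. Both PSDs are of the form \eqref{eq:exc}.
\end{enumerate}
\end{remark}

For a known power law, as in \cite{BS2}, we can say exactly what is observable without non-resonance. Let $W(t)$ be the joint distribution of the length of a chord and of its rate of elongation. It is the sum over $i$ of the images of $\kappa_i\otimes\psi_i(t)$ under $(\omega,r)\mapsto(\omega r,\omega G_i(t,r))$.

\begin{theorem}\label{th:res}
Let $P$ and $\tilde P$ be processes, resonant or not, with $G_i=f_i(t)r^{-m}$ and $\tilde G_j=\tilde f_j(t)r^{-m}$ for the same $m\neq-1$. They are indistinguishable if and only if $W(t)=\tilde W(t)$ on $(L,\infty)\times\R$ for all $t$.
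\end{theorem}

\begin{proof}
The condition is sufficient because $q(t)$ is the first marginal of $W(t)$.

Conversely, fix $b\in(a,\zmax)$ and put $p=m+1$. Any time interval contains an interval $I$ on which no $f_i$ or $\tilde f_j$ vanishes, and on which any two of these functions either have a constant positive ratio or have one on no subinterval. Group the polymorphs of both processes according to this equivalence.

In a group the fields are $g(t,z-d_k)$, with $g=f(t)e^{-pz}$ and constants $d_k$. The change $(c,z)\mapsto(c+d_k,z-d_k)$ turns each field into $g$. It preserves both the chord $y=c+z$ and its speed. After shrinking $I$, the contribution of the group to $q-\tilde q$ on $I\times(b,\infty)$ is thus a single transform $\Rad u$, where $u$ is a finite sum of signed tensor products. Its contribution to $W(t)-\tilde W(t)$ over $y>b$ is the image of $u$ under $(c,x)\mapsto(e^{c+Z},\partial_te^{c+Z})$.

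Arrange the edges of the groups with $u\neq0$ as in Step 4. Two different groups cannot have the same edge, since their functions $f$ would then have a constant positive ratio. The highest edge cannot be cancelled, so it is at most $b$. By Lemma~\ref{lem:edge}, each $u$ vanishes on $\{c+Z(t,x)>b\}$. Hence $W(t)=\tilde W(t)$ over $y>b$ for a dense set of times, and for all times by weak continuity. Let $b\to a$.
\end{proof}

\section{Observer without a kernel}\label{sec:obs}

Suppose now, as in \cite{BS2}, that the growth rates are known. The output is bilinear in the kernels and the PSDs, but linear in their tensor products. We can therefore apply a linear BFN algorithm \cite{AB} to these products. We do so under a condition stronger than non-resonance.

\begin{itemize}
\item[(H4)] $L>0$. The $G_i$ are analytic near $[0,T]\times[L,\rmax]$, where $G_i$ and $\partial_r(G_i/r)$ have no zero. For each $t$, the ranges of the functions $G_i(t,r)/r$ over $r\in[L,\rmax]$ are pairwise disjoint. The PSDs have $L^2$ densities on $(L,\rmax]$.
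\end{itemize}
The ranges are disjoint if $N=1$, or if $N=2$ and one polymorph grows while the other dissolves.

Extend $g_i$ from a neighborhood of $[0,T]\times[a,\zmax]$ to a smooth bounded field without zeros on $[0,T]\times\R$. Let $Z_i$ be its flow, with $Z_i(0,x)=x$, and let $\bar Z_i(x)=\max_tZ_i(t,x)$. Define the bounded open sets
\[
D_i=\{x:\ a<\bar Z_i(x)<\zmax\},\qquad
\Omega_i=\{(c,x):\ x\in D_i,\ a-\bar Z_i(x)<c<0\}.
\]
Each characteristic crosses the level $a$ at most once. So there is $\phi_i\in L^2(D_i)$ whose image under $Z_i(t,\cdot)$ equals $\psi_i(t)$ on $(a,\infty)$ for all $t$. As in \cite{BS2}, the labels $x<a$ stand for crystals that appear during the process.

Let $X=\prod_iL^2(\Omega_i)$ and $Y=L^2(a,\zmax)$, with all functions extended by zero. Define $\K(t):X\to Y$, together with its adjoint, by
\[
\K(t)U(y)=\sum_i\int U_i(y-Z_i(t,x),x)\,\dd x,\qquad
(\K(t)^*Q)_i(c,x)=Q(c+Z_i(t,x)).
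\]
These operators do not involve the kernels. They are uniformly bounded by the Cauchy--Schwarz inequality, and strongly continuous in $t$ by density. The number of chords above $y$, namely $Q(t,y)=q(t)((y,\infty))$, satisfies
\begin{equation}\label{eq:lift}
Q(t)=\K(t)U,\qquad U_i(c,x)=\kappa_i((c,0])\,\phi_i(x).
\end{equation}
The state $U\in X$ is constant in time. For a gain $\mu>0$ and an initial guess $\hat U^{-1}(0)\in X$, the forward and backward observers are
\begin{align}
\partial_t\hat U^{2n}&=-\mu\K(t)^*\big(\K(t)\hat U^{2n}-Q(t)\big),&\hat U^{2n}(0)&=\hat U^{2n-1}(0),\label{eq:fwd}\\
\partial_t\hat U^{2n+1}&=+\mu\K(t)^*\big(\K(t)\hat U^{2n+1}-Q(t)\big),&\hat U^{2n+1}(T)&=\hat U^{2n}(T).\label{eq:bwd}
\end{align}

\begin{theorem}\label{th:bfn}
Under {\rm(H4)}, for every $\mu>0$ and every initial guess, $\hat U^n(t)\to U$ in the norm of $X$, uniformly in $t\in[0,T]$.
\end{theorem}

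In particular, $\int_{-\varepsilon}^0\hat U_i^n(0)(c,\cdot)\,\dd c$ converges in $L^2$ to a positive multiple of $\phi_i$ on $\{x\in D_i:\bar Z_i(x)>a+\varepsilon\}$, for every $\varepsilon>0$.

\begin{proof}
We first prove approximate observability. Let $E\in X$ be nonzero, and set
\[
e(t)=\max_i\ \max_{(c,x)\in\supp E_i}\big(c+Z_i(t,x)\big).
\]
By the definition of $\Omega_i$, there is $t_0\in(0,T)$ with $e(t_0)>a$. Let $i$ and $(c,x)$ achieve this maximum, and put $v=g_i(t_0,Z_i(t_0,x))$.

Relabel all crystals by their size at time $t_0$. Remove those below $(a+e(t_0))/2$, which do not contribute near $(t_0,e(t_0))$. Near this point $\K(t)E(y)$ is then a sum of $N$ analytic transforms as in Step 1. By (F2) and (F1), the wave front set of the $i$th term contains $(t_0,e(t_0);(-v,1))$. By (F1) and (H4), the wave front sets of the other terms do not. The sum is therefore nonzero in every neighborhood of this point. Since it vanishes for $y>\zmax$, the output $\K(t)E\in Y$ is not identically zero.

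The rest is the usual argument for time-reversal observers, see \cite{IRT,Haine,BASG}. Let $\mathcal S$ map the error at the start of \eqref{eq:fwd} to the error at its end. The inner product of a solution of the forward error equation with a solution of the backward one is constant in time. So \eqref{eq:bwd} acts on the error by $\mathcal S^*$, and $n$ round trips act by $(\mathcal S^*\mathcal S)^n$. Along a forward pass,
\[
\|\mathcal SE(0)\|^2=\|E(0)\|^2-2\mu\int_0^T\|\K(t)E(t)\|^2\,\dd t .
\]
Hence $0\leq\mathcal S^*\mathcal S\leq1$. If $\mathcal S^*\mathcal SE(0)=E(0)$, then $\K(t)E(t)=0$ for all $t$. So $E(t)$ is constant, and it is zero by observability. By the spectral theorem, $(\mathcal S^*\mathcal S)^n\to0$ strongly. The norm of the error does not increase during a pass, which gives uniformity in $t$.
\end{proof}

\begin{remark}
Some information is available by linear regression, for any $N$. Let $G_i=\dot\tau_i(t)$ be known, with $\tau_i(0)=0$. Suppose that no crystal appears or disappears and that all chords are recorded. In the original variables,
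\[
\int\ell^n\,q(t,\dd\ell)=\sum_{i=1}^N\Big(\int\omega^n\,\dd\kappa_i\Big)\sum_{k=0}^n\binom nk\tau_i(t)^k\int r^{n-k}\,\dd\psi_i(0).
\]
Assume that $1$ and the functions $\tau_i^k$, for $1\leq i\leq N$ and $1\leq k\leq n$, are linearly independent. Dividing the coefficient of $\tau_i^k$ by that of $\tau_i^n$ removes the kernel. For $n=3$ this gives the mean and the variance of each PSD.
\end{remark}

\section{Conclusion}

For non-resonant processes satisfying (H1)--(H3) and one of (A), (B), (C), no model of the crystal shapes is needed to determine the PSDs. The CLD over an arbitrarily short time determines the number of polymorphs, their growth rates, their PSDs and their kernels. With a cutoff, this holds in the visible range and up to one factor per polymorph. With known growth rates and under (H4), a linear BFN observer performs the reconstruction from any initial guess.

These are results on exact data. We prove no stability estimate, and the uniqueness proof uses the longest chords, which are the rarest in practice. Quantitative estimates, numerical tests, and models with breakage, agglomeration or size-dependent optical effects are left open.

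\begin{thebibliography}{99}
\small

\bibitem{Agimelen}
O.~S. Agimelen et al.
Estimation of particle size distribution and aspect ratio of non-spherical particles from chord length distribution.
\emph{Chem. Eng. Sci.}, 123:629--640, 2015.

\bibitem{Ahmed}
A.~Ahmed, B.~Recht, and J.~Romberg.
Blind deconvolution using convex programming.
\emph{IEEE Trans. Inform. Theory}, 60:1711--1732, 2014.

\bibitem{AlMahayni}
H.~Al-Mahayni et al.
Mechanistic modeling of mRNA precipitation in batch and continuous operation via population balance models (PBMs).
arXiv:2611.38367, 2026.

\bibitem{AB}
D.~Auroux and J.~Blum.
Back and forth nudging algorithm for data assimilation problems.
\emph{C. R. Math. Acad. Sci. Paris}, 340:873--878, 2005.

\bibitem{BQ}
J.~Boman and E.~T. Quinto.
Support theorems for real-analytic Radon transforms.
\emph{Duke Math. J.}, 55:943--948, 1987.

\bibitem{BASG}
L.~Brivadis, V.~Andrieu, U.~Serres, and J.-P. Gauthier.
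Luenberger observers for infinite-dimensional systems, back and forth nudging and application to a crystallization process.
arXiv:2004.01568, 2020.

\bibitem{BS1}
L.~Brivadis and L.~Sacchelli.
New inversion methods for the single/multi-shape CLD-to-PSD problem with spheroid particles.
arXiv:2012.08287, 2020.

\bibitem{BS2}
L.~Brivadis and L.~Sacchelli.
Approximate observability and back and forth observer of a PDE model of crystallisation process.
arXiv:2103.11656, 2021.

\bibitem{Gassiat}
E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy.
Deconvolution with unknown noise distribution is possible for multivariate signals.
arXiv:2006.14226, 2020.

\bibitem{Haine}
G.~Haine.
Recovering the observable part of the initial data of an infinite-dimensional linear system with skew-adjoint generator.
\emph{Math. Control Signals Systems}, 26:435--462, 2014.

\bibitem{Hormander}
L.~H\"ormander.
\emph{The Analysis of Linear Partial Differential Operators I}.
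Springer, second edition, 1990.

\bibitem{Irizarry}
R.~Irizarry et al.
Data-driven model and model paradigm to predict 1D and 2D particle size distribution from measured chord-length distribution.
\emph{Chem. Eng. Sci.}, 164:202--218, 2017.

\bibitem{IRT}
K.~Ito, K.~Ramdani, and M.~Tucsnak.
A time reversal based algorithm for solving initial data inverse problems.
\emph{Discrete Contin. Dyn. Syst. Ser. S}, 4:641--652, 2011.

\bibitem{Jagt}
T.~van~der Jagt, G.~Jongbloed, and M.~Vittorietti.
Stereological determination of particle size distributions for similar convex bodies.
arXiv:2305.02856, 2023.

\bibitem{Kail}
N.~Kail, H.~Briesen, and W.~Marquardt.
Analysis of FBRM measurements by means of a 3D optical model.
\emph{Powder Technol.}, 185:211--222, 2008.

\bibitem{Ling}
S.~Ling and T.~Strohmer.
Blind deconvolution meets blind demixing: algorithms and performance bounds.
arXiv:1512.07730, 2015.

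\bibitem{MST}
M.~Mazzucchelli, M.~Salo, and L.~Tzou.
A general support theorem for analytic double fibration transforms.
arXiv:2306.05906, 2023.

\bibitem{Sjostrand}
J.~Sj\"ostrand.
Singularit\'es analytiques microlocales.
\emph{Ast\'erisque}, 95, 1982.

\bibitem{Togkalidou}
T.~Togkalidou et al.
Parameter estimation and optimization of a loosely bound aggregating pharmaceutical crystallization using in situ infrared and laser backscattering measurements.
\emph{Ind. Eng. Chem. Res.}, 43:6168--6181, 2004.

\bibitem{Zeng}
S.~Zeng, S.~Waldherr, C.~Ebenbauer, and F.~Allg\"ower.
Ensemble observability of linear systems.
\emph{IEEE Trans. Automat. Control}, 61:1452--1465, 2016.

\end{thebibliography}

\end{document}
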